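\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}

\title{Exact minimax risk and a phase transition for segment signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a segment of $[0,1]$ from $n$ noisy values of its indicator function. Brunel showed that, for Gaussian noise, the minimax risk is of order $(\ln n)/n$ over all segments and of order $1/n$ over segments longer than a fixed $\mu$. We find an exact asymptotic equivalent of the minimax risk when $\mu$ varies with $n$, for regular and random designs and for general noise, possibly heavy tailed. It gives the constants in both rates and the whole transition between them. The rate $1/n$ requires segments that exceed the detection threshold by a length of order $\sqrt{\ln n\,\ln\ln n}/n$, which we determine, and all intermediate powers of $\ln n$ occur in between. Under mild regularity conditions, a single estimator that knows neither $\mu$ nor the noise density attains this risk. We also find the minimax rate over all segments for every noise distribution.
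\end{abstract}

\section{Introduction}

\subsection{The change-point problem}

Recovering an interval on which the mean of a sequence is shifted involves two tasks. The interval has to be found among many possible locations, and then its endpoints have to be placed. We study how these two costs add up in the model of Brunel \cite{Bru18},
\begin{equation}\label{Model}
Y_i=\one(X_i\in G)+\xi_i,\qquad i=1,\ldots,n.
\end{equation}
Here $G\subseteq[0,1]$ is an unknown segment. The $\xi_i$ are i.i.d., independent of the design, and their law does not depend on $n$. The design is one of the following:
\begin{itemize}
\item[(DD)] $X_i=i/n$;
\item[(RD)] $X_1\le\dots\le X_n$ are the order statistics of a uniform sample on $[0,1]$.
\end{itemize}
The loss is the length of the symmetric difference. The main result of \cite{Bru18} (Theorems 5, 8 and 11 there; see also \cite{Bru13}) is that the minimax risk is of order $(\ln n)/n$ over all segments, and of order $1/n$ if $G$ is known to contain $0$ or to have length at least $\mu$. The upper bounds assume subgaussian noise and the logarithmic lower bound assumes Gaussian noise. The number $\mu$ is fixed, and the upper bound deteriorates like $1/(\mu n)$. Remark 1 of that paper points to $(\ln n)/n$ as the critical order of $\mu$.

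Each of the two tasks has its own literature. For Gaussian noise, Chan and Walther \cite{CW} attain the sharp detection boundary. Jeng, Cai and Li \cite{JCL} and Kou \cite{Kou} show that above this boundary the segment can be identified, with a relative error that tends to zero in probability. In information theory, the first order threshold for locating a pattern in noise is given by a Kullback--Leibler divergence \cite{CTW}. Verzelen, Fromont, Lerasle and Reynaud-Bouret \cite{VFLR} allow many change-points with unknown jumps. They prove that a change-point is localized at the parametric scale, with high probability, once its squared energy exceeds a large enough multiple of a logarithm. For an isolated change-point, the local efficiency of Bayes estimators is classical \cite{IH,Bor98}, and unknown distributions are treated in \cite{Rit,Bor08}.

These results do not determine the minimax risk. A procedure that misses $G$ with probability $q$ pays $q|G|$, so one needs the precise order of the best possible $q$ when it tends to zero. To our knowledge, the exact minimax risk was not known, and neither was the smallest $\mu$ that allows the rate $1/n$.

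Let $P_0$ and $P_1$ be the laws of $\xi_1$ and $1+\xi_1$, with expectations $E_0,E_1$ and densities $f_0,f_1$ with respect to a common measure. Put
\[
\ell=\ln(f_1/f_0)\in[-\infty,\infty],\qquad I=E_1\ell\in(0,\infty].
\]
Our exact results use the first condition below. The second one is needed only when the noise density has to be learned.

\begin{condition}\label{A1}
$P_0$ and $P_1$ are mutually absolutely continuous, and $E_1|\ell|^3<\infty$.
\end{condition}

\begin{condition}\label{A2}
The noise has a positive Lebesgue density $f$, with $\int|f(y+t)-f(y)|\,dy=O(|t|^\alpha)$ for some $\alpha>0$. Moreover $\E\xi_1=0$, $\E\xi_1^8<\infty$ and $E_0|\ell|^3+E_1|\ell|^3<\infty$.
\end{condition}

Gaussian, Laplace and logistic noises satisfy both. All Student noises, including Cauchy noise, satisfy Assumption \ref{A1}.

\subsection{Definitions and notation}

Let $\cS$ be the class of closed segments of $[0,1]$, $\cS_0$ the class of those containing $0$, and $\cS(\mu)$ the class of those with length $|G|\ge\mu$. Thus $\cS(0)=\cS$. For a class $\mathcal C$, set
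\[
\cR_n(\hat G_n;\mathcal C)=\sup_{G\in\mathcal C}\E_G|\hat G_n\triangle G|,\qquad
\cR_n(\mathcal C)=\inf_{\hat G_n}\cR_n(\hat G_n;\mathcal C).
\]
Estimators may be randomized (see Remark \ref{RemRand}). Ours are segments, possibly empty, while our lower bounds hold for all measurable random sets.

Throughout, $L=\ln n$ and $\Phi$ is the standard normal distribution function. Under Assumption \ref{A1}, define
\begin{equation}\label{Const}
V=\begin{cases}E_1\ell^2-I^2&\text{under (DD)},\\ E_1\ell^2&\text{under (RD)},\end{cases}
\qquad m_n=\frac LI,\qquad s_n=\sqrt{\frac{VL}{I^3}},\qquad x_n(m)=\frac{m-m_n}{s_n}.
\end{equation}
Since $P_0\ne P_1$, we have $V>0$. For $N(0,\sigma^2)$ noise, $m_n=2\sigma^2L$, and $s_n^2$ equals $8\sigma^4L$ under (DD) and $(8\sigma^4+2\sigma^2)L$ under (RD).

We write $A_n\sim B_n$ if the ratio tends to $1$, and $A_n\asymp B_n$ if it stays between two positive constants. The constants $c,C$ and the $o$ and $O$ terms may depend on the noise law, but never on $G$. We always take $n$ large enough. Every statement holds for both designs unless one of them is named.

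\subsection{Outline and Contributions}

Our main result, Theorem \ref{ThmMain}, is that under Assumption \ref{A1}, for any sequence $\mu=\mu_n\ge0$ with $n(1-\mu)\to\infty$,
\[
n\,\cR_n(\cS(\mu))\ \sim\ 2\kappa+\frac{\ln n}{I}\,\Phi\left(\frac{\ln n-In\mu}{\sqrt{(V/I)\ln n}}\right).
\]
The constant $\kappa$, defined in \eqref{Kappa}, is the cost of one endpoint.

Section \ref{SecDet} recalls the scan statistic. Section \ref{SecEst} builds the estimator and treats $\cS_0$ (Theorem \ref{ThmS0}). On $\cS$, it gives the rate for an arbitrary noise law (Theorem \ref{ThmAny}) and a two-term expansion (Theorem \ref{ThmS}). It then states the main theorem and the resulting threshold for the rate $1/n$ (Corollary \ref{Cor}), and removes the knowledge of the noise law (Theorems \ref{ThmAdapt} and \ref{ThmLSE}). Section \ref{SecConc} is a discussion, and Section \ref{SecProofs} contains the proofs.

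\section{Detection of a set}\label{SecDet}

In constructions and proofs we multiply all positions by $n$. We write $T_i=nX_i$ and $H=nG=[a,b]\subseteq[0,n]$, and $\PP_H$ for $\PP_G$. Given a \emph{score} $g:\R\to[-\infty,\infty)$ and an interval $J$, let
\[
\Sigma(J)=\sum_{i:\,T_i\in J}g(Y_i),\qquad \Lambda(J)=\sum_{i:\,T_i\in J}\ell(Y_i).
\]
Let $\bar H=[\bar a,\bar b]$ be any measurable maximizer of $\Sigma$ over the segments of $[0,n]$, and set
\[
M=\Sigma(\bar H)\ge0,\qquad \tau=L+2\ln L .
\]
Page's recursion \cite{Page} computes $M$ and a maximizer in $O(n)$ steps.

\begin{proposition}\label{PropTest}
Let Assumption \ref{A1} hold and take $g=\ell$. Uniformly in $h$,
\[
\PP_\emptyset[M>\tau]+\sup_{G\in\cS(h)}\PP_G[M\le\tau]\le\Phi(-x_n(nh))+o(1).
\]
\end{proposition}

Detection is therefore consistent as soon as $x_n(nh)\to\infty$. This bound is of a standard type (compare \cite{CW}), and we include it only as a benchmark for estimation.

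\section{Estimation of a segment}\label{SecEst}

\subsection{A scan estimator and its refinement}\label{SecDef}

Let $\tilde H=\bar H$ if $M>\tau$, and $\tilde H=\emptyset$ otherwise. This estimator will give the right rates. To get the right constant we refine its endpoints.

\paragraph{The limit model}
Let Assumption \ref{A1} hold. Let $\Pi=\Z$ under (DD), and let $\Pi$ be a Poisson process of unit intensity on $\R$ under (RD). Give the points $t\in\Pi$ independent labels $Y_t$, with law $P_1$ if $t\le0$ and $P_0$ if $t>0$. Define
\[
Z(u)=\exp\Big(\sum_{t\in\Pi\cap(0,u]}\ell(Y_t)\Big)\quad(u\ge0),\qquad
Z(u)=\exp\Big(-\sum_{t\in\Pi\cap(u,0]}\ell(Y_t)\Big)\quad(u<0).
\]
The \emph{median} of a positive integrable function on an interval is the point that splits its integral into equal halves. Let $\zeta$ be the median of $Z$. Under (DD), choose $\nu$ in the set $\cN=\{\nu\in[0,1]:\PP[\zeta\le\nu]=1/2\}$. Put
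\begin{equation}\label{Kappa}
r(y)=\begin{cases}\lceil y-\nu\rceil&\text{under (DD)},\\ y&\text{under (RD)},\end{cases}
\qquad\qquad \kappa=\E|r(\zeta)|.
\end{equation}
Lemma \ref{LemLimit} shows that $Z$ is integrable, that $\cN\neq\emptyset$ and that $\kappa<\infty$. For symmetric noise one may take $\nu=1/2$. The rounding under (DD) protects against the unknown position of an endpoint between two design points.

\paragraph{The estimator}
Take $g=\ell$ and $w=\ln L$. Extend the sample by artificial points with independent $P_0$ labels. Under (DD) they are the integers outside $\{1,\ldots,n\}$. Under (RD) they form a unit Poisson process outside $[0,n]$. They are not used in $\bar H$ or $M$, and only those within $2w$ of $[0,n]$ matter.

Let $\check b$ be the median of
\[
t\longmapsto\exp\Sigma([\bar b-2w,t])\quad\text{on }[\bar b-2w,\bar b+2w],
\]
and let $\hat b=r(\check b)$. Define $-\hat a$ in the same way from $-\bar a$, after reflecting all positions about $0$. Finally, set
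\[
\hat H=[\hat a,\hat b]\cap[0,n]\ \text{ if }M>\tau,\qquad \hat H=\emptyset\ \text{ otherwise},\qquad \hat G_n=\hat H/n,
\]
where $[\hat a,\hat b]=\emptyset$ if $\hat a>\hat b$. This estimator does not depend on $\mu$.

\begin{remark}\label{RemRand}
One may replace $\hat a$ and $\hat b$ by their conditional expectations given the data. By Jensen's inequality, our upper bounds still hold. Hence Theorems \ref{ThmS0}--\ref{ThmMain} remain true if randomization is forbidden.
\end{remark}

\subsection{Estimation of one change-point}

\begin{theorem}\label{ThmS0}
Under Assumption \ref{A1}, $n\cR_n(\cS_0)\to\kappa$, and $\kappa>0$.
\end{theorem}

In particular, $\kappa$ does not depend on the choice of $\nu\in\cN$. The local principle behind this theorem is that of \cite{IH,Bor98}. What we add is uniformity up to the boundary of the domain and the treatment of the unidentified part of the endpoint under (DD).

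\subsection{Estimation of two change-points}

\subsubsection{On the class $\cS$}

The first result makes no assumption on the noise.

\begin{theorem}\label{ThmAny}
For every noise law,
\[
n\cR_n(\cS)\asymp\frac{\ln n}{E_1[\min(\ell_+,\ln n)]}.
\]
Suppose that $I<\infty$, and let $n\mu=\gamma(\ln n)/I$ with $\gamma\ge0$ fixed. Then $n\cR_n(\cS(\mu))\sim(\ln n)/I$ if $\gamma<1$, and $n\cR_n(\cS(\mu))\asymp1$ if $\gamma>1$.
\end{theorem}

Thus the rate on $\cS$ is $(\ln n)/n$ if and only if $I<\infty$. Since $E_1[\min(\ell_+,L)]/L\to P_1(\ell=\infty)$, the rate is $1/n$ if and only if $P_1$ is not absolutely continuous with respect to $P_0$, as happens for bounded noise. Intermediate rates occur even for subgaussian noise. If $f(y)\propto\exp(-y^2-|y|^{-1/\beta})$ with $0<\beta<1$, then $P_1(\ell>t)\asymp t^{-\beta}$ as $t\to\infty$, and the rate is $(\ln n)^\beta/n$.

\begin{theorem}\label{ThmS}
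Under Assumption \ref{A1}, both $n\cR_n(\cS)$ and $n\cR_n(\hat G_n;\cS)$ are equal to
\[
\frac{\ln n}{I}-\sqrt{\frac{V\ln n\,\ln\ln n}{I^3}}+O\big(\sqrt{\ln n}\big).
\]
\end{theorem}

\subsubsection{On the class $\cS(\mu)$}

\begin{theorem}\label{ThmMain}
Let Assumption \ref{A1} hold. For every sequence $\mu=\mu_n\in[0,1)$ such that $n(1-\mu)\to\infty$,
\[
n\cR_n(\cS(\mu))\ \sim\ n\cR_n(\hat G_n;\cS(\mu))\ \sim\ 2\kappa+m_n\,\Phi\big(-x_n(n\mu)\big).
\]
In particular, $n\cR_n(\cS(\mu))\to2\kappa$ for every fixed $\mu\in(0,1)$.
\end{theorem}

The relation $\Phi(-x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ as $x\to\infty$ gives the following regimes.

\begin{corollary}\label{Cor}
In the setting of Theorem \ref{ThmMain}, write $n\mu=m_n+xs_n$.
\begin{enumerate}
\item If $x\to x_0\in[-\infty,\infty)$, then $n\cR_n(\cS(\mu))\sim\Phi(-x_0)L/I$.
\item If $x=\sqrt{2\beta\ln L}$ with $0<\beta<1$, then $n\cR_n(\cS(\mu))\sim L^{1-\beta}/(2I\sqrt{\pi\beta\ln L})$.
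\item If $x=\sqrt{2\ln L-\ln\ln L+y}$ with $y\in\R$, then $n\cR_n(\cS(\mu))\to2\kappa+e^{-y/2}/(2I\sqrt\pi)$.
\end{enumerate}
Moreover, $\cR_n(\cS(\mu))=O(1/n)$ if and only if, for some constant $C$ and all large $n$,
\[
n\mu\ge m_n+s_n\sqrt{2\ln\ln n-\ln\ln\ln n-C}.
\]
\end{corollary}

\subsection{Unknown noise distribution}\label{SecUnknown}

The estimators of \cite{Bru18} do not use the law of the noise. The exact risk can also be attained without it.

Set aside each observation independently with probability $p=n^{-1/10}$. Fit a segment to these observations by least squares, and let $\hat f$ be the histogram of their residuals, with bins $[j\omega,(j+1)\omega)$, $j\in\Z$, where $\omega=n^{-1/4}$. (If nothing is set aside, $\hat f$ is an arbitrary density.) Put $\hat f_0=\hat f$, $\hat f_1=\hat f(\cdot-1)$ and $B=L^{3/4}$, and use the score
\begin{equation}\label{Score}
g=\max\big\{-B,\ \min\{B,\ \ln(\hat f_1/\hat f_0)\}\big\}-1/L,\qquad\text{with }0/0=1.
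\end{equation}
Under (DD) we also need $\nu$. Build $Z^*$ like $Z$, with $g,\hat f_0,\hat f_1$ in place of $\ell,f_0,f_1$, and let $\zeta^*$ be the median of $Z^*$ on $[-w,w]$. Let $\hat\nu$ be the projection onto $[0,1]$ of the smallest median of the law of $\zeta^*$ given $\hat f$.

Let $\hat G_n^{\rm ad}$ be the estimator of Section \ref{SecDef}, computed from the remaining observations with the score \eqref{Score}, with $\hat\nu$ in place of $\nu$, and with artificial labels drawn from $\hat f$.

\begin{theorem}\label{ThmAdapt}
Under Assumption \ref{A2}, Theorems \ref{ThmS} and \ref{ThmMain} hold with $\hat G_n^{\rm ad}$ in place of $\hat G_n$.
\end{theorem}

Finally, we return to the noise class of \cite{Bru18}, where no density is assumed. With the score $g(y)=(y-1/2)/\sigma^2$, the segment $\bar H/n$ is the least squares estimator, which depends on neither $\sigma$ nor $\mu$.

\begin{theorem}\label{ThmLSE}
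Assume only that $\E e^{u\xi_1}\le e^{\sigma^2u^2/2}$ for all $u\in\R$. Use the above score, and compute $m_n,s_n$ as for $N(0,\sigma^2)$ noise. Then, uniformly over these noise laws,
\[
n\cR_n(\tilde H/n;\cS)\le(2\sigma^2+o(1))\ln n,
\]
and $n\cR_n(\bar H/n;\cS(\mu))=O(1)$ whenever $n\mu\ge m_n+s_n\sqrt{2\ln\ln n}$.
\end{theorem}

By Theorem \ref{ThmS} and Corollary \ref{Cor} for Gaussian noise, no estimator can improve the constant $2\sigma^2$ or the constant $2$ under the square root.

\section{Conclusion and discussion}\label{SecConc}

Table \ref{Tab} compares our results with those of \cite{Bru18} for Gaussian noise.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Class & \cite{Bru18} & This paper\\ \hline
$\cS_0$ & $\asymp1$ & $\to\kappa$\\ \hline
$\cS$ & $\asymp\ln n$ & $2\sigma^2\ln n-s_n\sqrt{\ln\ln n}+O(\sqrt{\ln n})$\\ \hline
$\cS(\mu)$, $\mu$ fixed & $\asymp1$ & $\to2\kappa$\\ \hline
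$\cS(\mu)$, $\mu\to0$ & not determined & $\sim2\kappa+2\sigma^2(\ln n)\,\Phi(-x_n(n\mu))$\\ \hline
\end{tabular}
\caption{The minimax risk, multiplied by $n$.}\label{Tab}
\end{table}

Detection and estimation have the same rates \cite{Bru18}, and detection and consistent identification have the same boundary \cite{Kou}. This agreement does not extend to estimation at the rate $1/n$. In the second regime of Corollary \ref{Cor}, the test of Proposition \ref{PropTest} is consistent, yet every estimator loses a power of $\ln n$.

The two designs can also lead to different rates, because under (RD) the number of points in $G$ fluctuates. Take Gaussian noise and $n\mu=2\sigma^2L+4\sigma^2\sqrt{L\ln L}$. Then $n\cR_n(\cS(\mu))$ is bounded under (DD), but it is of order $L^{1/(1+4\sigma^2)}/\sqrt{\ln L}$ under (RD).

As in \cite{Bru18}, the height of the jump is known and the noise law is fixed. We do not treat jumps that vanish as $n\to\infty$, or several segments.

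\section{Proofs}\label{SecProofs}

Besides the Berry--Esseen theorem, we repeatedly use two standard facts. Ville's inequality states that a nonnegative supermartingale with initial mean $m$ reaches the level $t$ with probability at most $m/t$. Le Cam's inequality states that the binomial law with parameters $(n,u)$ is within $nu^2$ of the Poisson law with mean $nu$, in total variation.

\subsection{Preliminary lemmas}

\paragraph{The scan}
To cover Section \ref{SecUnknown}, we let each observation be set aside with probability $p\le1/2$. Except in the proof of Theorem \ref{ThmAdapt}, $p=0$. The sum $\Sigma(J)$ runs over the $N(J)$ retained points of $J$, whereas $\Lambda(J)$ uses all points. Let $\cF$ be generated by the design, the indices set aside and their labels. Given $\cF$, the retained labels are independent, with law $P_1$ in $H$ and $P_0$ outside.

An interval $J\subseteq[0,n]$ contains at least $|J|-1$ design points under (DD), and a binomial number of them under (RD). In both cases,
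\begin{equation}\label{Count}
\E\, y^{N(J)}\le\exp\big(1-(1-p)(1-y)|J|\big),\qquad 0\le y\le1 .
\end{equation}
We call an $\cF$-measurable score \emph{admissible} if, for a constant $\rho<1$,
\[
E_0e^{g}\le1,\qquad E_0e^{g/2}\le\rho,\qquad E_1e^{-g/2}\le\rho .
\]
If $I<\infty$, then $\ell$ is admissible with $\rho=\rho_0:=\int\sqrt{f_0f_1}<1$. Write
\[
\cE=\{\bar H\cap H\ne\emptyset\},\qquad q=\PP_H[\Sigma(H)\le\tau].
\]

\begin{lemma}\label{LemScan}
For an admissible score, the following hold, with constants depending only on $\rho$.
\begin{itemize}
\item[(a)] The probability that $\Sigma(J)>\tau$ for some segment $J\subseteq[0,n]$ disjoint from $H$ is at most $L^{-2}$. This includes the case $H=\emptyset$.
\item[(b)] $\PP_H[\cE,\ |\bar a-a|+|\bar b-b|>x]\le Ce^{-cx}$ for all $x\ge0$.
\item[(c)] $\PP_H[\cE^c,\ |H|+|\bar H|>C_0L]\le Cn^{-2}$ for some constant $C_0$.
\end{itemize}
Consequently,
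\begin{align}
\E_H|\bar H\triangle H|&\le C+C_0Lq,\qquad \E_H|\tilde H\triangle H|\le C+|H|q,\label{RiskScan}\\
\E_H|\hat H\triangle H|&\le|H|q+\E_H\big[(|\hat a-a|+|\hat b-b|)\one_{\cE}\big]+o(1)\le|H|q+Cw.\label{RiskHat}
\end{align}
\end{lemma}

\begin{proof}
(a) Condition on $\cF$. Start at a design point outside $H$ and multiply the factors $e^{g(Y_i)}$ from left to right, stopping before $H$ is entered. This gives a supermartingale, which exceeds $e^\tau$ with probability at most $e^{-\tau}$. There are at most $n$ starting points, and $ne^{-\tau}=L^{-2}$.

(b) On $\cE$ we have $\bar a\le b$ and $\bar b\ge a$. In particular $\Sigma(\bar H)\ge\Sigma([\bar a,b])$. If $\bar b>b+x$, it follows that $\Sigma((b,t])\ge0$ for some $t\in[b+x,n]$. By Ville's inequality for $e^{\Sigma((b,t])/2}$, this has conditional probability at most $\rho^{N((b,b+x])}$. If $\bar b<b-x$, then $\Sigma((t,b])\le0$ for some $t\in[a,b-x]$. Ville's inequality for $e^{-\Sigma((t,b])/2}$, with $t$ decreasing, gives the bound $\rho^{N((b-x,b])}$. Now use \eqref{Count}. The endpoint $\bar a$ is symmetric.

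(c) For $J$ disjoint from $H$, Markov's inequality gives $\PP_H[\Sigma(J)\ge\Sigma(H)\mid\cF]\le\rho^{N(J)+N(H)}$. Segments cut out at most $n^2+1$ subsets of the design. If $|H|+|J|>2x+2$, then $H$ or $J$ contains an interval $(j,j+x]$ with $j$ an integer. Hence
\[
\PP_H[\cE^c,\ |H|+|\bar H|>2x+2]\le(n^2+1)\sum_{0\le j\le n-x}\E\rho^{N((j,j+x])}\le Cn^3e^{-cx}.
\]
Take for $x$ a large multiple of $L$.

For the consequences, note that $\PP_H[M\le\tau]\le q$, and that $\PP_H[\cE^c,M>\tau]\le L^{-2}$ by (a). Thus $\PP_H[\cE^c]\le q+L^{-2}$. Since losses never exceed $n$, (b) and (c) give the bound for $\bar H$.

On $\{M\le\tau\}$, the losses of $\tilde H$ and $\hat H$ equal $|H|$. The refinement moves each endpoint by at most $2w+1$. So, by (c), the event $\cE^c\cap\{M>\tau\}$ contributes $O(1/L)$ to either risk. On $\cE\cap\{M>\tau\}$, the loss is at most the sum of the two endpoint errors, and (b) applies.
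\end{proof}

\paragraph{The probability of missing the segment}

\begin{lemma}\label{LemNormal}
Let Assumption \ref{A1} hold and fix $A>0$. Uniformly over $m\ge0$, segments $H$ with $\big||H|-m\big|\le A\ln L$, and $t$ with $|t-L|\le A\ln L$,
\begin{equation}\label{Moderate}
\PP_H[\Lambda(H)\le t]=(1+o(1))\,\Phi(-x_n(m))+o\big(1/(m+L)\big).
\end{equation}
If $|x_n(m)|\le(\ln L)^2$, then also
\begin{equation}\label{BE}
\PP_H[\Lambda(H)\le t]=\Phi(-z)+O(L^{-1/2})\quad\text{for some }z=x_n(m)+O\big((\ln L)^4/\sqrt L\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $x=x_n(m)$ and $\Lambda=\Lambda(H)$. Since $E_1e^{-\ell}=1$, the lower tail of $\ell$ is exponential. This allows us to use Cram\'er's change of measure with only three moments.

\emph{Case $x<-(\ln L)^2$.} Here $\operatorname{Var}\Lambda\le CL$ and $t-\E\Lambda\ge c(\ln L)^2\sqrt L$. By Chebyshev's inequality the probability tends to $1$, and so does $\Phi(-x)$.

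\emph{Case $x>(\ln L)^2$.} We have $E_1e^{-\theta\ell}\le1-I\theta+C\theta^2$ for $0\le\theta\le1/2$. With $\theta=L^{-1/2}$, \eqref{Count} gives
\[
\PP_H[\Lambda\le t]\le\exp\big(1+\theta t-|H|(I\theta-C\theta^2)\big)\le Ce^{-cx}.
\]
Since $m+L\le CLx$, both this bound and $\Phi(-x)$ are $o(1/(m+L))$.

\emph{Case $|x|\le(\ln L)^2$.} Now $m\sim m_n$. Under (RD), replace the number of points in $H$ by a Poisson variable with mean $|H|$. This changes probabilities by $O(L^2/n)$, and it makes $\Lambda$ a sum of $\lceil|H|\rceil$ i.i.d.\ compound Poisson variables. So, for both designs, $\Lambda$ is a sum of $k\asymp L$ independent copies of a variable $U$ with
\[
\E|U|^3\le C,\qquad \operatorname{Var}U\ge c,\qquad \E e^{-U}=1 .
\]
Its mean is $Im+O(\ln L)$ and its variance is $s^2=Vm+O(\ln L)$. As $Is_n=\sqrt{Vm_n}$, the number $z=(\E\Lambda-t)/s$ equals $x+O((\ln L)^4/\sqrt L)$. The Berry--Esseen theorem gives \eqref{BE}. Moreover $\Phi(-z)\sim\Phi(-x)$, so \eqref{Moderate} follows when $z\le0$.

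Let $z>0$. Put $W=(\E\Lambda-\Lambda)/s$ and $\psi(\theta)=\ln\E e^{-\theta(U-\E U)}$. On $[0,1/2]$, the quantity $\E[|U|^3e^{-\theta U}]$ is bounded and $\E e^{-\theta U}\ge c$, so $\psi'''$ is bounded. Take $\theta=z/s$ and $d\mathbb Q=e^{zW-k\psi(\theta)}d\PP$. Taylor's formula gives $k\psi(\theta)=z^2/2+O(z^3/\sqrt L)$. It also shows that, under $\mathbb Q$, $W$ has mean $z+O(z^2/\sqrt L)$ and variance $1+O(z/\sqrt L)$.

Under $\mathbb Q$ the summands are still i.i.d., with bounded third moments. By the Berry--Esseen theorem, the distribution function of $W-z$ is within $O((1+z)^2/\sqrt L)$ of $\Phi$. The function $u\mapsto e^{-zu}\one(u\ge0)$ has total variation $2$. Therefore
\begin{align*}
\PP[W\ge z]&=e^{k\psi(\theta)-z^2}\,\E_{\mathbb Q}\big[e^{-z(W-z)}\one(W\ge z)\big]\\
&=e^{-z^2/2+o(1)}\Big(e^{z^2/2}\Phi(-z)+O\big((1+z)^2/\sqrt L\big)\Big).
\end{align*}
Since $e^{z^2/2}\Phi(-z)\ge c/(1+z)$, this is $(1+o(1))\Phi(-z)$.
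\end{proof}

If $x_n(m)\le(\ln L)^2$, then $m\le(1+o(1))m_n$. Otherwise $m\Phi(-x_n(m))=o(1)$. So \eqref{Moderate} implies that, uniformly in $H$ and for the same $t$,
\begin{equation}\label{Miss}
|H|\,\PP_H[\Lambda(H)\le t]\le(1+o(1))\,m_n\Phi(-x_n(|H|))+o(1).
\end{equation}

\paragraph{The endpoints}

\begin{lemma}\label{LemLimit}
Let Assumption \ref{A1} hold.
\begin{itemize}
\item[(a)] $Z$ is almost surely integrable and $\E|\zeta|<\infty$. For $s\ge1$ and $\varepsilon\in[0,1]$, there is a random variable $\Delta=\Delta(s,\varepsilon)$ with the following property. If $y$ is the median of a function $\tilde Z$ on an interval $J\supseteq[-s,s]$, and $|\ln\tilde Z-\ln Z|\le\varepsilon$ on $J$, then $|y-\zeta|\le\Delta$. Moreover, $\E\Delta\to0$ as $s\to\infty$ and $\varepsilon\to0$.
\item[(b)] Under (DD), $\zeta$ has no atoms and $\cN$ is a nonempty closed interval. For $\nu\in\cN$ and $u\in[0,1]$, we have $\E|r(\zeta)-u|=\E|r(\zeta)|$.
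\item[(c)] For $y$ as in (a), $|r(y)-r(\zeta)|\le\Delta'(s,\varepsilon)$, where $\E\Delta'\to0$ as $s\to\infty$ and $\varepsilon\to0$. Under (DD), this convergence is uniform in $\nu$, and the bound remains true if $\nu$ is changed by at most $\varepsilon$ in $r(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Given $\Pi$, the process $\sqrt Z$ is a supermartingale in each direction away from $0$. With $c=1-\rho_0$, Ville's inequality gives $\PP[\sup_{|u|\ge j}Z(u)>e^{-cj}]\le2e^{-cj/2}$ for integers $j\ge0$. Summing over unit intervals,
\[
\PP\Big[\int_{|u|>j}Z>Ce^{-cj}\Big]\le Ce^{-cj/2}.
\]
Let $\eta$ be the minimum of $1$ and the first positive point of $\Pi$. Then $Z=1$ on $[0,\eta)$, and $\PP[\eta<t]\le t$. Hence the smallest integer $R\ge1$ with $\int_{|u|>R}Z<\eta/20$ has exponential tails. The integral of $\tilde Z$ is at least $\eta/e$. Its part outside $[-R,R]$ is at most $e\eta/20<\eta/(2e)$. Thus $|y|\le R$, and likewise $|\zeta|\le R$.

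Let $F$ be the distribution function of the density $Z/\int Z$. The $F$-masses of the two parts into which $y$ cuts $J$ have a ratio in $[e^{-2\varepsilon},e^{2\varepsilon}]$. They therefore differ by at most $\tanh\varepsilon\le\varepsilon$, and
\[
|2F(y)-1|\le\varepsilon+F(-s)+1-F(s).
\]
Let $\Delta$ be the maximum of $|y-\zeta|$ over all $y\in[-R,R]$ satisfying this inequality. Then $\Delta\le2R$. Also $\Delta\to0$ almost surely, because $F$ is continuous and strictly increasing. Dominated convergence concludes.

(b) We use a classical argument on the atoms of perpetuities (see \cite{Gri}). The variable $S=\int_0^\infty Z$ satisfies $S=1+AS'$, where $A=e^{\ell(Y_1)}$ and $S'$ is a copy of $S$ independent of $A$. Suppose that $S$ has atoms, and let $D$ be the finite set of atoms of maximal mass. For $x\in D$, the identity $\PP[S=x]=\PP[S'=(x-1)/A]$ forces $(x-1)/A\in D$ almost surely. A strictly increasing map from $D$ to itself is the identity. So $A=(x-1)/x<1$ almost surely, which contradicts $\E A=1$.

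Now fix $y\in\R$ and an integer $j>|y|$. The variable $\int_j^\infty Z/Z(j)$ is a copy of $S$, independent of $(Y_t)_{t\le j}$. Given these labels, only one of its values yields $\zeta=y$. Hence $\PP[\zeta=y]=0$.

Next, let $v$ be uniform on $[0,K)$, with $K$ an integer. Label $t=1,\ldots,K$ according to $P_1$ if $t\le v$ and $P_0$ otherwise. The posterior median $\check v$ satisfies $\PP[\check v\le v]=1/2$, so
\[
\PP[\check v-\lfloor v\rfloor\le0]\le1/2\le\PP[\check v-\lfloor v\rfloor\le1].
\]
Given $v$, the variable $\check v-\lfloor v\rfloor$ is distributed as the median of $Z$ on $[-\lfloor v\rfloor,K-\lfloor v\rfloor]$. By (a), it converges in law to $\zeta$ as $K\to\infty$. As $\zeta$ has no atoms, $\PP[\zeta\le0]\le1/2\le\PP[\zeta\le1]$, and the claim on $\cN$ follows.

Finally, $|k-u|=|k|+u(\one(k\le0)-\one(k\ge1))$ for $k\in\Z$ and $u\in[0,1]$, and $\PP[r(\zeta)\le0]=\PP[\zeta\le\nu]=1/2$.

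(c) Under (RD), take $\Delta'=\Delta$. Under (DD), take
\[
\Delta'=(\Delta+2)\,\one\big(\operatorname{dist}(\zeta-\nu,\Z)\le\Delta+\varepsilon\big).
\]
Since $\zeta$ modulo $1$ has no atoms, $\sup_\nu\PP[\operatorname{dist}(\zeta-\nu,\Z)\le t]\to0$ as $t\to0$. Together with (a), this proves the claim.
\end{proof}

\begin{lemma}\label{LemEnd}
Let Assumption \ref{A1} hold and $g=\ell$. Uniformly over $H$ with $|H|\ge3w+2$,
\[
\E_H[|\hat b-b|\one_\cE]\le\kappa+o(1)\qquad\text{and}\qquad\E_H[|\hat a-a|\one_\cE]\le\kappa+o(1).
\]
\end{lemma}

\begin{proof}
Under (DD), let $b^\circ$ be the last design point in $H$. Under (RD), let $b^\circ=b$. Put $u=b-b^\circ$. Consider the labelled points, real or artificial, within $3w$ of $b^\circ$, and shift them by $-b^\circ$. Under (DD), they have the law of the limit model on $[-3w,3w]$. Under (RD), by Le Cam's inequality, they can be coupled with it outside an event of probability $O(w^2/n)$.

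Suppose that the coupling succeeds and that $|\bar b-b^\circ|\le w$. Then $\check b-b^\circ$ is the median of $Z$ on an interval that contains $[-w,w]$. Hence
\[
|\hat b-b|\le|r(\zeta)-u|+\Delta'(w,0).
\]
By Lemma \ref{LemLimit}, the right side has expectation $\kappa+o(1)$.

In all cases, $|\hat b-b|\le|\bar b-b|+2w+1$. By Lemma \ref{LemScan}(b), the event $\cE\cap\{|\bar b-b^\circ|>w\}$ contributes $O(we^{-cw})$. A failed coupling with $|\bar b-b^\circ|\le w$ contributes $O(w^3/n)$.

For $\hat a$, reflect the positions. Under (DD), use the first real design point $a^\circ$ of $H$ and $u=a^\circ-a\in[0,1]$.
\end{proof}

\paragraph{The lower bound}
The next lemma uses a single prior and splits the loss over disjoint regions. This is why the two costs add. The bound on the first cost is the argument of Verd\'u and Han \cite{VH}.

\begin{lemma}\label{LemLower}
Let $k,K\ge0$ be integers with $d=k+2K+1\le n$. Let $Q=\lfloor n/d\rfloor$, $t\in\R$, and
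\[
\Gamma=k\Big(\inf_{k\le|H|\le k+2K}\PP_H[\Lambda(H)\le t]-\frac{e^t}{Q}\Big)_+ .
\]
For every noise law, $n\cR_n(\cS(k/n))\ge\Gamma$. If Assumption \ref{A1} holds, $K\to\infty$ and $K\le\ln L$, then
\[
n\cR_n(\cS(k/n))\ge\Gamma+2\kappa-o(1).
\]
\end{lemma}

\begin{proof}
For $0\le j<Q$, let $c_j=jd+K+1$, and call $[c_j,c_j+k]$ the $j$-th core. Draw $j$ uniformly, draw $u$ and $v$ independently from a law on $[0,K]$ specified below, and let
\[
H=H_j=[c_j-u,\ c_j+k+v].
\]
The cores and the two windows $[c_j-K,c_j)$ and $(c_j+k,c_j+k+K]$ are disjoint. We bound the Bayes risk of an arbitrary estimator $H'$ on each of these regions.

\emph{The cores.} Fix $u$, $v$ and $x\in[0,k]$. Let $D_j$ be the event that $c_j+x$ is the only one of the points $c_i+x$, $0\le i<Q$, that belongs to $H'$. These events are disjoint. On $\{\Lambda(H_j)\le t\}$ we have $d\PP_{H_j}\le e^t\,d\PP_\emptyset$. Hence
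\[
\frac1Q\sum_j\PP_{H_j}[D_j]\le\frac1Q\sum_j\PP_{H_j}[\Lambda(H_j)>t]+\frac{e^t}{Q}.
\]
Outside $D_j$, one of the points $c_i+x$ lies in $H'\triangle H_j$. Integrating over $x$, we see that the cores contribute at least $\Gamma$. Taking $u=v=0$ proves the first claim.

\emph{The windows.} By symmetry, consider the right window. Reveal $j$ and $u$, and let $\pi$ be the posterior law of $v$. The posterior loss on the window is at least
\[
\int_0^K\min\{\pi(v\ge x),\pi(v<x)\}\,dx=\min_y\int|v-y|\,d\pi(v).
\]
Let $\check v$ be the median of $x\mapsto\exp\Lambda((c_j+k,c_j+k+x])$ on $[0,K]$, and let $\tilde F$ be the distribution function of the density proportional to this function.

Under (RD), take $v$ uniform. The minimum is then attained at $\check v$. Given $v\in[\sqrt K,K-\sqrt K]$, couple the window with the limit model as in Lemma \ref{LemEnd}. Lemma \ref{LemLimit}(a) gives $\E[|\check v-v|\mid v]\ge\kappa-\E\Delta(\sqrt K,0)-O(K^3/n)$.

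Under (DD), take $v=v_0+(1-1/n)v_1$. Here $v_0$ is uniform on $\{0,\ldots,K-1\}$, and $v_1\in\{0,1\}$ is independent of it, with $\PP[v_1=0]=\nu$. The data do not depend on $v_1$. Replacing $v$ by $v'=v_0+v_1$ changes the above minimum by at most $1/n$. For integers $i$,
\[
\pi(v'\le i)=\pi(v_0<i)+\nu\,\pi(v_0=i)=\tilde F(i+\nu).
\]
So $r(\check v)$ is a posterior median of $v'$. Given $v_1$ and $v_0\in[\sqrt K,K-\sqrt K]$, Lemma \ref{LemLimit}(b) and (c) show that $|r(\check v)-v'|$ has mean at least $\kappa-\E\Delta'(\sqrt K,0)$.

In both cases the conditioning event has probability $1-o(1)$. Thus each window contributes at least $\kappa-o(1)$.
\end{proof}

We also use the two-point bound from \cite[Theorem 4]{Bru18}. For an integer $0\le k<n$, the segments $[0,k]$ and $[0,k+1/2]$ produce the same data unless a design point falls in $(k,k+1/2]$. This has probability at most $1/2$, so their two risks sum to at least $1/4$. Hence, for every noise law,
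\begin{equation}\label{TwoPoint}
n\cR_n(\cS_0)\ge1/8,\qquad n\cR_n(\cS(\mu))\ge1/8\quad\text{if }n\mu\le n-1 .
\end{equation}

\subsection{Proof of Proposition \ref{PropTest}}

The first term is at most $L^{-2}$, by Lemma \ref{LemScan}(a). Since $M\ge\Lambda(H)$ and $x_n$ is increasing, \eqref{Moderate} bounds the second term. \qed

\subsection{Proof of Theorem \ref{ThmS0}}

\paragraph{Upper bound}
Let $\bar b$ maximize $\Lambda([0,t])$ over $t\in[0,n]$. Define $\hat b$ as before, but give $P_1$ labels to the artificial points on the left of the domain. The proof of Lemma \ref{LemScan}(b) gives $\PP_H[|\bar b-b|>x]\le Ce^{-cx}$. The proof of Lemma \ref{LemEnd}, with $b^\circ=\lfloor b\rfloor$ under (DD), now applies to every $b\in[0,n]$. So $[0,\hat b]\cap[0,n]$ has risk at most $\kappa+o(1)$.

\paragraph{Lower bound}
Apply the window part of the proof of Lemma \ref{LemLower} to $H=[0,v]$, with $K=\lfloor\ln L\rfloor$. This gives $n\cR_n(\cS_0)\ge\kappa-o(1)$. Finally, $\kappa\ge1/8$ by \eqref{TwoPoint}. \qed

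\subsection{Proof of Theorem \ref{ThmAny}}

Put $I_n=E_1[\min(\ell_+,L)]$, and note that $E_1[e^{\ell_-}-1]\le E_1e^{-\ell}\le1$.

\paragraph{The case $I<\infty$}
Here $I_n\asymp1$, so it suffices to prove the statements on $\cS(\mu)$. Take $g=\ell$ and $0<\varepsilon<I/2$. For $0<\theta\le1$ we have $|e^{-\theta\ell}-1|/\theta\le\ell_++e^{\ell_-}$. By dominated convergence, there is a fixed $\theta>0$ with $E_1e^{-\theta\ell}\le1-\theta(I-\varepsilon)$. By \eqref{Count},
\[
q\le\exp\big(1+\theta\tau-\theta(I-\varepsilon)|H|\big).
\]
If $|H|\ge\tau/(I-2\varepsilon)$, then $|H|q\le|H|e^{1-\theta\varepsilon|H|}=o(1)$. For shorter segments, use $q\le1$. As $\varepsilon$ is arbitrary, \eqref{RiskScan} gives both upper bounds.

For $\gamma>1$, the lower bound is \eqref{TwoPoint}. For $\gamma<1$, take $\gamma'\in(\gamma,1)$ and apply Lemma \ref{LemLower} with $K=0$, $k=\lceil\gamma'L/I\rceil$ and $t=L-3\ln L$. By the weak law of large numbers, $\Lambda(H)/L\to\gamma'$ in probability, uniformly over $|H|=k$. Also $e^t/Q\to0$. Thus $\Gamma\sim k$, and we let $\gamma'\uparrow1$.

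\paragraph{The case $I=\infty$}
Here $I_n\to\infty$. Take $g=\min(\ell,L)$. It is admissible, because $g\le\ell$ and $E_1e^{-g/2}\le\rho_0+e^{-L/2}$. We have $e^{-y}\le1-y/2$ on $[0,1]$, and $e^{y/L}-1\le(e^y-1)/L$ for $y\ge0$. Hence
\[
E_1e^{-g/L}\le1-\frac{I_n}{2L}+\frac1L\le1-\frac{I_n}{4L}.
\]
By \eqref{Count}, $q\le C\exp(-|H|I_n/(4L))$, and so $|H|q\le CL/I_n$. Since $L/I_n\ge1$, \eqref{RiskScan} gives the upper bound.

For the lower bound, let $k=\lfloor L/(8I_n)\rfloor$. If $k=0$, use \eqref{TwoPoint}. Otherwise, a segment $H$ of length $k$ contains on average at most $2k$ design points, and
\[
\PP_H[\Lambda(H)>L/2]\le\PP_H\Big[\sum_{T_i\in H}\min(\ell_+(Y_i),L)>L/2\Big]\le\frac{4kI_n}{L}\le\frac12 .
\]
Lemma \ref{LemLower} with $K=0$ and $t=L/2$ gives $n\cR_n(\cS)\ge k/3$. \qed

\subsection{Proof of Theorem \ref{ThmS}}

\paragraph{Upper bound}
By \eqref{RiskHat}, it suffices to show that $|H|q\le m_n-s_n\sqrt{\ln L}+s_n$ for all $H$. Let $x=x_n(|H|)$. If $x\le1-\sqrt{\ln L}$, this follows from $q\le1$. If $x\ge0$, then \eqref{Miss} gives $|H|q\le(1/2+o(1))m_n$. In the remaining range, \eqref{BE} gives
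\[
1-q\ge\Phi\big(\tfrac12-\sqrt{\ln L}\big)-\frac C{\sqrt L}\ge\frac{c\,e^{\sqrt{\ln L}/2}}{\sqrt{L\ln L}}-\frac C{\sqrt L}\ge\frac{\ln L}{\sqrt L}.
\]
Hence $|H|q\le m_n(1-L^{-1/2}\ln L)\le m_n-s_n\sqrt{\ln L}$.

\paragraph{Lower bound}
Apply Lemma \ref{LemLower} with $K=0$, $k=\lceil m_n-s_n\sqrt{\ln L}\rceil$ and $t=L-3\ln L$. By \eqref{BE}, the infimum in $\Gamma$ is $1-O(L^{-1/2})$. Also $e^t/Q=O(L^{-2})$. Thus $\Gamma=k-O(\sqrt L)$. \qed

\subsection{Proof of Theorem \ref{ThmMain}}

Write $\Psi_n=m_n\Phi(-x_n(n\mu))$. Since $\kappa>0$, additive $o(1)$ errors are negligible.

\paragraph{Upper bound}
Let $|H|\ge n\mu$. If $|H|\ge3w+2$, then \eqref{RiskHat}, \eqref{Miss} and Lemma \ref{LemEnd} give
\[
\E_H|\hat H\triangle H|\le(1+o(1))\Psi_n+2\kappa+o(1).
\]
If $|H|<3w+2$, the risk is $O(w)$ by \eqref{RiskHat}. In this case $n\mu<3w+2$, so $\Psi_n\sim m_n$ and the risk is $o(\Psi_n)$.

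\paragraph{Lower bound}
Let $m=\max\{n\mu,\ m_n-s_n(\ln L)^2\}$, and take
\[
k=\lceil m\rceil,\qquad K=\big\lfloor\min\{\ln L,\ n(1-\mu)/2-1\}\big\rfloor,\qquad t=L-3\ln L .
\]
Then $K\to\infty$, $k+2K+1\le n$ and $\cS(k/n)\subseteq\cS(\mu)$. Lemma \ref{LemLower} yields
\[
n\cR_n(\cS(\mu))\ge\Gamma+2\kappa-o(1).
\]
If $x_n(m)>(\ln L)^2$, then $\Psi_n=o(1)$, and $\Gamma\ge0$ suffices. Otherwise, $k\sim m_n$, $ke^t/Q=O(1/L)$ and $\Phi(-x_n(m))\sim\Phi(-x_n(n\mu))$. By \eqref{Moderate}, $\Gamma\ge(1-o(1))\Psi_n-o(1)$. \qed

\subsection{Proof of Theorem \ref{ThmAdapt}}

Only the upper bounds have to be proved.

\paragraph{The histogram}
With probability $1-O(n^{-2})$, the number $k$ of observations set aside lies in $[n^{9/10}/2,2n^{9/10}]$. Condition on their indices and on the design.

Consider a segment that disagrees with $H$ at $j$ of these points. It fits at least as well as $H$ only if a sum of $j$ independent terms $\pm\xi_i$ is at least $j/2$. The eighth moment of this sum is $O(j^4)$, so this has probability $O(j^{-4})$. Take a union bound over the at most $k^2+1$ subsets cut out by segments. With probability $1-O(n^{-7/5})$, at most $n^{4/5}$ residuals differ from the corresponding $\xi_i$. Then $\hat f$ is within $4n^{-1/10}$, in $L^1$, of the histogram $f^\dagger$ of these $\xi_i$.

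The bias of $f^\dagger$ satisfies
\[
\|\E f^\dagger-f\|_1\le\omega^{-1}\int_{-\omega}^{\omega}\|f(\cdot+t)-f\|_1\,dt\le C\omega^\alpha .
\]
Let $p_j$ be the probability of the $j$-th bin. The Cauchy--Schwarz inequality with weights $1+j^2\omega^2$ and the finite variance of $\xi_1$ give
\[
\E\|f^\dagger-\E f^\dagger\|_1\le\sum_j\sqrt{p_j/k}\le C(k\omega)^{-1/2}.
\]
One observation changes this norm by at most $2/k$. By McDiarmid's inequality, the norm exceeds its mean by $n^{-1/4}$ with probability at most $\exp(-k/(2\sqrt n))$.

Altogether, $\delta:=\|\hat f-f\|_1\le n^{-c}$ outside an $\cF$-measurable event of probability $O(n^{-7/5})$. For the analysis, replace $\hat f$ by $f$ on that event. This changes the rescaled risk by $O(n^{-2/5})$. So we may assume that $\delta\le n^{-c}$ always holds. Then $e^B\delta$ and $e^{-B}$ are smaller than every fixed negative power of $L$.

\paragraph{The score}
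From \eqref{Score}, $\hat f_0e^{g+1/L}\le\hat f_1+e^{-B}\hat f_0$ and $\hat f_1e^{-g-1/L}\le\hat f_0+e^{-B}\hat f_1$. The first inequality gives
\[
E_0e^g\le e^{-1/L}(1+e^{-B}+e^B\delta)\le1 .
\]
Taking square roots in the two inequalities shows that $E_0e^{g/2}$ and $E_1e^{-g/2}$ are both at most
\[
e^{1/(2L)}\Big(\int\sqrt{\hat f_0\hat f_1}+e^{-B/2}+e^{B/2}\delta\Big)\le\rho_0+o(1).
\]
So $g$ is admissible, and Lemma \ref{LemScan} applies.

At a point where $|\ell|\le B$ and $|\hat f_i-f_i|\le f_i/(4L)$ for $i=0,1$, we have $|g-\ell|\le2/L$. The condition on $\hat f_i$ fails with $P_i$-probability at most $4L\delta$. On $\{|\ell|\le B\}$, the densities $f_0$ and $f_1$ are within a factor $e^B$ of each other. Hence, for $i=0,1$,
\begin{equation}\label{Close}
P_i(|g-\ell|>2/L)\le P_i(|\ell|>B)+8Le^B\delta\le CL^{-9/4}.
\end{equation}

\paragraph{Missing the segment}
Admissibility and \eqref{Count} give $q\le Ce^{\tau/2-c|H|}$. So $|H|q=o(1)$ if $|H|>C_1L$, for a large constant $C_1$.

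Let $|H|\le C_1L$. By \eqref{Close} and Chernoff's bound, the following holds with probability $1-O(L^{-5/4})$: the segment $H$ contains at most $(L\ln L)/2$ design points, none of them is set aside, and $|g-\ell|\le2/L$ at each of their labels. On this event, $|\Sigma(H)-\Lambda(H)|\le\ln L$. Thus, for all $H$,
\begin{equation}\label{MissAd}
|H|q\le|H|\,\PP_H[\Lambda(H)\le\tau+\ln L]+o(1).
\end{equation}

\paragraph{The endpoints}
We check that Lemma \ref{LemEnd} remains true. In the coupling of its proof, the limit model receives fresh labels at the points set aside. The artificial labels are coupled optimally with $P_0$ labels, given $\cF$. Under (DD), the resulting limit model is independent of $\cF$.

We now also count the coupling as failed if the window contains more than $\sqrt L$ points, a point set aside, a mismatched artificial label, or a label with $|g-\ell|>2/L$. By Markov's inequality and \eqref{Close}, failure has probability $O(w/\sqrt L)$. It therefore contributes $O(w^2/\sqrt L)=o(1)$. On success, the function whose median is taken is proportional to some $\tilde Z$ with $|\ln\tilde Z-\ln Z|\le2/\sqrt L$. Lemma \ref{LemLimit} then concludes under (RD).

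Under (DD), the same coupling, given $\cF$, yields $|\zeta^*-\zeta|\le\Delta(w,2/\sqrt L)$ with conditional probability $1-o(1)$. So every median of the law of $\zeta^*$ is within a deterministic $\varepsilon_n\to0$ of the interval of medians of the law of $\zeta$. The projection of that interval onto $[0,1]$ is $\cN$. Hence $\operatorname{dist}(\hat\nu,\cN)\le\varepsilon_n$. Condition on $\cF$, and apply Lemma \ref{LemLimit}(b) and (c) with the point $\nu\in\cN$ closest to $\hat\nu$ and with $\varepsilon=\max(\varepsilon_n,2/\sqrt L)$. By Theorem \ref{ThmS0}, $\kappa$ is the same for all $\nu\in\cN$. So Lemma \ref{LemEnd} holds again.

The upper bounds in Theorems \ref{ThmS} and \ref{ThmMain} used only \eqref{RiskHat}, Lemma \ref{LemEnd} and Lemma \ref{LemNormal} with $t=\tau$. By \eqref{MissAd}, the same proofs apply with $t=\tau+\ln L$. \qed

\subsection{Proof of Theorem \ref{ThmLSE}}

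In this proof $I=1/(2\sigma^2)$, with $V=2I$ under (DD) and $V=2I+I^2$ under (RD). All constants depend only on $\sigma$. The subgaussian condition bounds both $E_0e^{\theta g}$ and $E_1e^{-\theta g}$ by $e^{-I\theta(1-\theta)}$, so $g$ is admissible. Use $N(H)\ge|H|-1$ under (DD), and \eqref{Count} under (RD). For $0\le\theta\le1/2$, this gives
\[
q\le C\exp\big(\theta\tau+|H|(-I\theta+V\theta^2/2+C\theta^3)\big).
\]
Let $x=\sqrt{2\ln L}$, $m=m_n+xs_n$ and $\theta=x/\sqrt{Vm_n}$. At $|H|=m$, the exponent is $-x^2+x^2/2+o(1)=-\ln L+o(1)$. Hence
\[
q\le CL^{-1}e^{-I\theta(|H|-m)/2}\qquad\text{for }|H|\ge m .
\]
For these segments, both $Lq$ and $|H|q$ are bounded. For shorter ones, $|H|q\le m\sim2\sigma^2L$. Both claims now follow from \eqref{RiskScan}. \qed

\begin{thebibliography}{99}

\bibitem{Bor98} A.~A. Borovkov, Asymptotically optimal solutions in the change-point problem. \emph{Teor. Veroyatn. Primen.} 43 (1998) 625--654.

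\bibitem{Bor08} A.~A. Borovkov, Large sample change-point estimation when distributions are unknown. \emph{Teor. Veroyatn. Primen.} 53 (2008) 437--457.

\bibitem{Bru13} V.-E. Brunel, Adaptive estimation of convex polytopes and convex sets from noisy data. \emph{Electron. J. Stat.} 7 (2013) 1301--1327.

\bibitem{Bru18} V.-E. Brunel, A change-point problem and inference for segment signals. \emph{ESAIM Probab. Stat.} 22 (2018) 210--235. Statements are numbered as in arXiv:1809.01975.

\bibitem{CW} H.~P. Chan and G. Walther, Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica} 23 (2013) 409--428.

\bibitem{CTW} V. Chandar, A. Tchamkerten and G. Wornell, Optimal sequential frame synchronization. \emph{IEEE Trans. Inform. Theory} 54 (2008) 3725--3728.

\bibitem{Gri} A.~K. Grincevi\v{c}ius, On the continuity of the distribution of a sum of dependent variables connected with independent walks on lines. \emph{Theory Probab. Appl.} 19 (1974) 163--168.

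\bibitem{IH} I.~A. Ibragimov and R.~Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}. Springer (1981).

\bibitem{JCL} X.~J. Jeng, T.~T. Cai and H. Li, Optimal sparse segment identification with application in copy number variation analysis. \emph{J. Amer. Statist. Assoc.} 105 (2010) 1156--1166.

\bibitem{Kou} J. Kou, Identifying the support of rectangular signals in Gaussian noise. arXiv:1703.06226.

\bibitem{Page} E.~S. Page, Continuous inspection schemes. \emph{Biometrika} 41 (1954) 100--115.

\bibitem{Rit} Y. Ritov, Asymptotic efficient estimation of the change point with unknown distributions. \emph{Ann. Statist.} 18 (1990) 1829--1839.

\bibitem{VH} S. Verd\'u and T.~S. Han, A general formula for channel capacity. \emph{IEEE Trans. Inform. Theory} 40 (1994) 1147--1157.

\bibitem{VFLR} N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret, Optimal change-point detection and localization. \emph{Ann. Statist.} 51 (2023) 1586--1610.

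\end{thebibliography}

\end{document}
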